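# The Sample Cost of Turning Bid Predictions into Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who can predict bids must still learn what to charge for each predicted value. We determine how much revenue this second step loses. Suppose the predictor has squared loss $\eta^2$, the seller has $m$ samples, and the benchmark is the best list of $k$ prices that increase with the prediction. Up to absolute constants, the minimax regret is

$$\min\left\{\eta^{2/3},\ \ \eta^{1/3}\sqrt{\frac km},\ \ \frac{\log^{3/4}\big(2+\eta^{2/3}\min\{k,\sqrt m\}\big)}{\sqrt m}\right\}.$$

Thus price tiers beyond the first $\eta^{-2/3}$ are almost free, and with that many tiers a better predictor saves almost no samples. The upper bound is attained in polynomial time. The lower bound holds for every learner, whatever the form of its prices.

## 1 Introduction

An accurate forecast of a bid can be a poor price. A forecast that is slightly low costs the seller very little, while one that is slightly high costs the entire sale. Some rule must therefore translate forecasts into prices, and the right rule depends on the unknown pattern of errors.

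Muñoz Medina and Vassilvitskii (2017) learn such a rule by sorting impressions into $k$ tiers according to their predicted bids, with one price per tier. They show that a predictor with squared loss $\eta^2$ brings revenue within $O(\eta^{2/3})$ of the mean bid, given enough tiers and data. Their analysis charges $O(\sqrt{k\log m/m})$ for learning the tiers from $m$ samples.

This charge ignores two things the seller knows. One is that the predictor is accurate. The other is implicit in their class of rules: each price lies within its tier's range of predictions, so higher predictions receive higher prices. We ask what these two facts are worth. How many samples does a price tier cost when the predictor is good and prices are monotone?

The two facts turn out to act as substitutes. With fewer than $\eta^{-2/3}$ tiers, accuracy multiplies the sample requirement by $\eta^{2/3}$ and monotonicity does not help. With more tiers, monotonicity removes nearly all dependence on $k$, and accuracy survives only inside a logarithm.

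### 1.1 Related Work

The usual way to learn reserve prices from samples is to prove uniform convergence of revenue over a class of rules (Mohri and Muñoz Medina, 2014; Morgenstern and Roughgarden, 2015). For $k$ tiers this gives regret $\tilde O(\sqrt{k/m})$. Small-loss bounds (see Boucheron et al., 2005) can improve it to $\eta^{1/3}\sqrt{k/m}$, up to a logarithm. Both bounds grow polynomially in $k$.

Devanur et al. (2016) study auctions with a scalar signal, assuming that the value distribution increases stochastically with the signal. Leonardi and Roughgarden (2012) obtain multiplicative guarantees against monotone prices in prior-free auctions. We study additive regret and assume only a bound on the squared loss.

The closest techniques come from online learning. Cesa-Bianchi et al. (2017) obtain regret $\tilde O(T^{2/3})$ against Lipschitz reserves of a scalar context, under partial feedback. Han et al. (2020) study first-price bidding, whose payoff mirrors ours. They prove regret between $\Omega(\sqrt T)$ and $O(\sqrt T\log T)$ against Lipschitz policies, and also consider monotone ones. We use their observation that the most cautious of several nearby actions is never much worse than the others. Di Gregorio et al. (2025) obtain $\tilde O(\sqrt T)$ regret for monotone allocation regions in bilateral trade. These works leave the logarithmic factors undetermined and do not involve a predictor or a number of tiers.

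Our algorithm adapts the random playout method of Rakhlin et al. (2012). The exponent $3/4$ comes from the up-right matching theorem (Leighton and Shor, 1989; Rhee and Talagrand, 1988). Our lower bound builds a monotone curve from thin triangles, an idea due to Shor (1986), following Ajtai et al. (1984).

**Our results.** We find the minimax regret jointly in $m$, $k$ and $\eta$, with and without monotonicity (Theorem 1). The upper bounds come from a guarantee for arbitrary classes of pricing rules that does not require uniform convergence (Theorem 2). To our knowledge, the lower bound is the first to show that monotone prices cannot be learned from i.i.d. samples at rate $O(m^{-1/2})$.

## 2 Setup

A feature $x\in\mathcal X$ and a bid $b\in[0,1]$ are drawn from an unknown distribution $D$. The seller has a predictor $h:\mathcal X\to[0,1]$ and a number $\eta\in(0,1]$ such that

$$\mathbb E[(h(x)-b)^2]\le\eta^2. \tag{1}$$

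A price $p$ earns $\mathrm{Rev}(p,b)=p\,\mathbf 1[p\le b]$. A rule $r:\mathcal X\to[0,1]$ earns $\mathcal R(r)=\mathbb E\,\mathrm{Rev}(r(x),b)$. Lowering prices by at most $\delta$ costs at most $\delta$ in revenue.

Let $P_k$ be the class of rules $g\circ h$ where $g$ is constant on each of at most $k$ intervals partitioning $[0,1]$. Let $M_k\subseteq P_k$ consist of those with $g$ nondecreasing, and let $M_\infty$ allow every nondecreasing $g$. The class $G(h,k)$ defined by Muñoz Medina and Vassilvitskii is contained in $M_k$. Pricing each tier without constraints, as their pseudocode does, gives a rule in $P_k$.

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ denotes equality up to such constants. Variables $\sigma,\sigma_l$ are independent uniform signs.

### 2.1 Regret

A learner maps $m\ge1$ independent samples from $D$ to a rule $\hat r$. It may randomize, and $\hat r$ may be any function. The minimax regret against a class $G$ is

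$$\mathrm{Reg}(G)=\sup_{\mathcal X,h}\ \inf_{\hat r}\ \sup_{D\text{ satisfying }(1)}\Big(\sup_{r\in G}\mathcal R(r)-\mathbb E\,\mathcal R(\hat r)\Big).$$

The pseudo-dimension of $G$ is the VC dimension of the sets $\{(x,y):y<r(x)\}$, $r\in G$. For $P_k$ it is $O(k)$ (Appendix D). For abstract classes we make the usual measurability assumptions.

We use a standard consequence of Dudley's entropy integral and the packing bound of Haussler (1995). If a family has VC dimension at most $d$, and each of its sets contains at most $V$ of $N$ given points, where $1\le V\le N$, then

$$\mathbb E\max_A\sum_{l\in A}\sigma_l\le C\sqrt{dV\log(eN/V)}. \tag{2}$$

Also, by Jensen's inequality, adding terms with fresh independent signs can only increase such an expected maximum.

## 3 Warmup

One option is to ignore the sample and use the offset rule of Muñoz Medina and Vassilvitskii.

**Lemma 1.** *The rule $r=\max\{h-\eta^{2/3},0\}$ has regret at most $3\eta^{2/3}$ against every class.*

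*Proof.* No rule earns more than $\mathbb E b$, and $b-\mathrm{Rev}(r,b)\le(b-r)+\mathbf 1[b<r]$. The first term has mean at most $\eta+\eta^{2/3}$. The second has mean at most $\eta^2/\eta^{4/3}$ by Markov's inequality. ∎

The opposite option, maximizing empirical revenue over $M_\infty$, can fail completely. Let $b=h(x)$ be uniform on $[1/2,1]$. Consider the rule that rounds $h(x)$ up to the nearest sample bid, or to $1$ if there is none. It is monotone and collects every sample bid in full, yet its expected revenue is zero.

Restricting to $k$ tiers costs $1/k$ and restores uniform convergence. Balancing $1/k$ against $\sqrt{k/m}$ gives regret of order $m^{-1/3}$. To do better, we will start from the offset rule and let the data overrule it.

## 4 Results Overview

**Theorem 1.** *For all $m\ge1$, $1\le k\le\infty$ and $0<\eta\le1$,*

$$\mathrm{Reg}(M_k)\asymp\min\left\{\eta^{2/3},\ \eta^{1/3}\sqrt{\frac km},\ \frac{\log^{3/4}\big(2+\eta^{2/3}\min\{k,\sqrt m\}\big)}{\sqrt m}\right\}.$$

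*For finite $k$,*

$$\mathrm{Reg}(P_k)\asymp\min\left\{\eta^{2/3},\ \eta^{1/3}\sqrt{k/m}\right\}.$$

*The upper bounds are attained in polynomial time. Against $M_k$, the learned rule is nondecreasing in $h$.*

Two special cases illustrate the theorem.

- With no assumption on accuracy ($\eta=1$) and $2\le k\le m$, the regret against $k$ monotone tiers is $\Theta(\log^{3/4}k/\sqrt m)$. Uniform convergence gives $\tilde O(\sqrt{k/m})$.
- Reaching regret $\varepsilon\le c\,\eta^{2/3}$ against all monotone rules takes $\Theta\big(\varepsilon^{-2}\log^{3/2}(\eta^{2/3}/\varepsilon)\big)$ samples.

The learned rule may use more than $k$ prices, and this freedom is necessary. If $b=h(x)\in\{1/2,1\}$, a learner confined to one price must decide which bid is more likely. It suffers regret $\Omega(m^{-1/2})$ although the predictor is perfect.

### 4.1 Algorithm Description

Fix a class $G$ whose prices come from a finite set. Fix also an offset $\rho\in(0,1]$, and put $o(x)=\max\{h(x)-\rho,0\}$. To a sample $(x,b)$ we attach a random *threshold* $y$. Draw $u$ uniformly from $[0,1]$ and set

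$$y=\begin{cases}b&\text{if }b<o(x),\\ u&\text{if }o(x)\le u\le b,\\ \infty&\text{otherwise.}\end{cases}$$

The algorithm replaces some of its samples by their thresholds, with random signs.

> **Algorithm 1: Clipped Offset**
>
> 1. Draw $I$ uniformly from $\{0,\dots,m\}$. Draw a threshold $y_l$ and a sign $\sigma_l$ for each sample $l>I$.
> 2. Score each $r\in G$ by
> $$H(r)=\sum_{l\le I}\mathrm{Rev}(r(x_l),b_l)+3\sum_{l>I}\sigma_l\mathbf 1[y_l<r(x_l)].$$
> 3. Call $r$ a *leader* if $H(r)\ge\max H-1$. Let $\underline r(x)$ and $\overline r(x)$ be the lowest and highest prices that leaders charge at $x$.
> 4. Return the rule $\hat r$ that charges the point of $[\underline r(x),\overline r(x)]$ nearest to $o(x)$.

For $P_k$ or $M_k$, with prices restricted to multiples of $1/m$, this takes $O(km^2)$ time (Appendix C).

The regret is controlled by how well $G$ fits random signs placed at the thresholds. For $n$ independent samples, define

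$$\mathfrak T_n(G)=\mathbb E\max_{r\in G}\sum_{l=1}^n\sigma_l\mathbf 1[y_l<r(x_l)].$$

**Theorem 2.** *Let $n=m+1$. For every $D$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal R(\hat r)\ge\sup_{r\in G}\mathcal R(r)-\frac{3\,\mathfrak T_n(G)}{n}.$$

Uniform convergence places the signs at the bids. In the example of Section 3 the bids lie on an increasing curve, so monotone rules fit every sign pattern. Here, the thresholds of accurately predicted bids are spread out uniformly.

## 5 Bounding Regret

Theorem 2 rests on an inequality about a single sale.

**Lemma 2.** *Let $H:G\to\mathbb R$ take finitely many values, and form $\hat r$ from $H$ by steps 3 and 4. For every $(x,b)$,*

$$\mathrm{Rev}(\hat r(x),b)\ge\max_{r\in G}\big\{H(r)+\mathrm{Rev}(r(x),b)\big\}-\mathbb E_{y,\sigma}\max_{r\in G}\big\{H(r)+3\sigma\mathbf 1[y<r(x)]\big\}.$$

*Proof.* Normalize so that $\max H=0$. Write $\hat p=\hat r(x)$ and $q=\Pr[\underline r(x)\le y<\overline r(x)]$. We first show that every $r\in G$, with $p=r(x)$, satisfies

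$$\mathrm{Rev}(\hat p,b)\ge H(r)+\mathrm{Rev}(p,b)-q. \tag{3}$$

If $r$ is not a leader, the right side is negative. If $r$ is a leader, then $\hat p$ lies between $o(x)$ and $p$. There are only two ways for $p$ to earn more than $\hat p$.

- If $p\le b<\hat p\le o(x)$, then $y=b$, so $q=1$.
- If $o(x)\le\hat p<p\le b$, the revenues differ by $p-\hat p=\Pr[\hat p\le y<p]\le q$.

Since $H(r)\le0$, this proves (3).

It remains to show that the expectation in the lemma is at least $q$. Condition on $y$. Choosing a maximizer of $H$ shows that the expectation over $\sigma$ is nonnegative. If $\underline r(x)\le y<\overline r(x)$, there are leaders $r_-,r_+$ with $r_-(x)\le y<r_+(x)$, and one of them can be taken to maximize $H$. Choosing $r_+$ when $\sigma=1$ and $r_-$ otherwise gives expectation at least $\frac12(3+H(r_+)+H(r_-))\ge1$. ∎

*Proof of Theorem 2.* Draw $n$ samples with thresholds and signs. For $0\le i\le n$, let

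$$\Psi_i=\mathbb E\max_{r\in G}\Big\{\sum_{l\le i}\mathrm{Rev}(r(x_l),b_l)+3\sum_{l>i}\sigma_l\mathbf 1[y_l<r(x_l)]\Big\}.$$

For $i\ge1$, let $H_i$ be the expression in braces with term $i$ deleted, and let $\hat r_i$ be the rule formed from $H_i$. This rule is independent of sample $i$, and it is distributed as the algorithm's output given $I=i-1$.

Lemma 2, applied to $H_i$ and $(x_i,b_i)$, gives $\mathbb E\,\mathcal R(\hat r_i)\ge\Psi_i-\Psi_{i-1}$. Averaging over $i$ yields $\mathbb E\,\mathcal R(\hat r)\ge(\Psi_n-\Psi_0)/n$. Finally, $\Psi_n\ge n\sup_{r\in G}\mathcal R(r)$ and $\Psi_0=3\mathfrak T_n(G)$. ∎

### 5.1 Using Accuracy

An accurate predictor confines the thresholds, apart from a few outliers, to a band around $h$. Let $u_l$ be the uniform variable used to draw $y_l$, and define

$$\mathfrak B_n(G)=\mathbb E\max_{r\in G}\sum_{l:\,|u_l-h(x_l)|\le\rho}\sigma_l\mathbf 1[u_l<r(x_l)].$$

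**Lemma 3.** *If $G$ has pseudo-dimension at most $d$, then*

$$\mathfrak T_n(G)\le\mathfrak B_n(G)+C\sqrt{dn\Pr[|b-h(x)|>\rho]}.$$

*Proof.* Maximize separately over the samples with $|b_l-h(x_l)|>\rho$ and over the rest. For the first group, use (2) with $V=N$ and Jensen's inequality. In the second group $b_l\ge o(x_l)$, so every finite threshold equals $u_l$ and lies within $\rho$ of $h(x_l)$. Adding the missing signed terms gives $\mathfrak B_n(G)$. ∎

**Corollary 1.** *If $G$ has pseudo-dimension at most $d$, then Algorithm 1 with $\rho=\eta^{2/3}$ has regret at most $C\eta^{1/3}\sqrt{d/m}$.*

*Proof.* The sum defining $\mathfrak B_n$ has at most $2\rho n$ terms in expectation, so (2) gives $\mathfrak B_n\le C\sqrt{d\rho n}$. Also $\Pr[|b-h(x)|>\rho]\le\eta^2/\rho^2=\rho$. Apply Lemma 3 and Theorem 2. ∎

### 5.2 Using Monotonicity

For independent uniform $u_1,\dots,u_N\in[0,1]$, let

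$$X_{N,j}=\max\sum_{l=1}^N\sigma_l\mathbf 1[u_l<r_l],$$

where the maximum is over sequences $0\le r_1\le\dots\le r_N\le1$ with at most $j$ distinct values. Appendix D derives the following estimate from the up-right matching theorem.

**Lemma 4.** *The variable $Z_N=\sup_{j\ge1}X_{N,j}/\log^{3/4}(ej)$ satisfies $\mathbb EZ_N^2\le CN$.*

**Lemma 5.** *For $0<\rho\le1$, we have $\mathfrak B_n(M_k)\le C\sqrt n\log^{3/4}(2+\rho k)$.*

*Proof.* Divide the range of $h$ into $Q=\lceil1/\rho\rceil$ equal blocks. Let $J_i$ be the set of points of $[0,1]$ within $\rho$ of block $i$, so that $|J_i|\le3\rho$. Enlarge the sum in $\mathfrak B_n$ to include, for each $i$, every sample with $h(x_l)$ in block $i$ and $u_l\in J_i$. If there are $N_i$ such samples, then $\sum_i\mathbb EN_i\le3\rho n$.

Condition on the features and on which samples are included. The included $u_l$ in block $i$ are independent and uniform on $J_i$. Sort them by prediction, breaking ties by index, and rescale $J_i$ to $[0,1]$. This defines a copy $Z^{(i)}$ of $Z_{N_i}$.

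A rule in $M_k$ takes some number $k_i\ge1$ of values on block $i$, with $\sum_ik_i\le k+Q$. Its signed sum is at most

$$\sum_iZ^{(i)}\log^{3/4}(ek_i)\le\Big(\sum_i(Z^{(i)})^2\Big)^{1/2}\Big(Q\log^{3/2}\big(e(1+k/Q)\big)\Big)^{1/2}.$$

Here we used Cauchy–Schwarz and the concavity of $\log^{3/2}(et)$ for $t\ge1$. By Lemma 4, the first factor has mean at most $C\sqrt{\rho n}$. Since $1/\rho\le Q\le2/\rho$, the claim follows. ∎

*Proof of the upper bounds in Theorem 1.* The learner pursues whichever term is smallest. Lemma 1 gives the first.

Corollary 1 gives the second, after rounding prices down to multiples of $1/m$. Rounding costs $1/m$. When the second term is smaller than the first, we have $\eta^{1/3}\ge m^{-1/2}$, so this cost is absorbed.

For the third term, put $K=\min\{k,\lceil\sqrt m\rceil\}$. Replacing $M_k$ by the rules of $M_K$ with prices on the same grid costs at most $m^{-1/2}+m^{-1}$. Take $\rho=\min\{1,\eta\sqrt K\}$. Then

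$$\Pr[|b-h(x)|>\rho]\le1/K\qquad\text{and}\qquad\rho K\le(\eta^{2/3}K)^{3/2}.$$

Lemmas 3 and 5 give $\mathfrak T_n\le C\sqrt n\log^{3/4}(2+\eta^{2/3}K)$, and Theorem 2 applies.

For a monotone class, $\underline r$, $o$ and $\overline r$ are nondecreasing in $h$. Hence so is their median $\hat r$. ∎

## 6 Hard Distributions

Let $s$ be the largest of $8^{-1},8^{-2},\dots$ that is at most $\eta^{2/3}/3$. Then $s\ge\eta^{2/3}/24$. Our first construction hides one binary choice in each tier. Its proof is in Appendix B.

**Proposition 1.** *We have*

$$\mathrm{Reg}(P_k)\ge c\min\{s,\sqrt{sk/m}\},\qquad\mathrm{Reg}(M_k)\ge c\min\{s,\sqrt{sk/m},1/\sqrt m\}.$$

The logarithm needs more. Lower bounds for matching show that monotone rules fit noise, but fitting noise is harmless when all prices earn the same. We must plant a real advantage that even a non-monotone learner cannot find.

We start from an equal-revenue distribution and add small bonuses at $L$ scales. If bonuses appeared only near the best curve, the fine ones would reveal where the coarse ones are. We therefore place independent bonuses along every branch of a tree of possible curves. A seller who knows them collects a bonus at a constant fraction of the scales. A learner has too little information about any one branch to do nearly as well. Appendix A gives the details.

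**Proposition 2.** *If $L\ge1$ is an integer and $s\min\{k,\sqrt m\}\ge128\cdot16^L$, then $\mathrm{Reg}(M_k)\ge cL^{3/4}/\sqrt m$.*

*Proof of the lower bounds in Theorem 1.* Proposition 1 settles $P_k$. If some $L$ satisfies the hypothesis of Proposition 2, the largest one is at least $c\log(2+\eta^{2/3}\min\{k,\sqrt m\})$. If none does, this logarithm is bounded and Proposition 1 suffices. ∎

## 7 Conclusion

We determined the revenue lost in learning to price from a bid predictor, for every sample size, accuracy and number of tiers. The optimal rate is reached by following the offset rule unless all nearly best rules, under a perturbed score, lie on one side of it.

Our guarantees hold in expectation and use a known bound on $\eta$. We have not optimized constants or run experiments. The minimax regret of learners that must themselves use only $k$ prices remains open.

## References

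- M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- N. Devanur, Z. Huang and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.
- S. Di Gregorio, P. Dütting, F. Fusco and C. Schwiegelshohn. Nearly tight regret bounds for profit maximization in bilateral trade. *FOCS*, 2025.
- Y. Han, Z. Zhou, A. Flores, E. Ordentlich and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.
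- T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
- S. Leonardi and T. Roughgarden. Prior-free auctions with ordered bidders. *STOC*, 2012.
- M. Mohri and A. Muñoz Medina. Learning theory and algorithms for revenue optimization in second-price auctions with reserve. *ICML*, 2014.
- J. Morgenstern and T. Roughgarden. On the pseudo-dimension of nearly optimal auctions. *NIPS*, 2015.
- A. Muñoz Medina and S. Vassilvitskii. Revenue optimization with approximate bid predictions. *NIPS*, 2017.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.
- W. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. *Transactions of the AMS*, 1988.
- P. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 1986.

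## A Proof of Proposition 2

Set

$$a=\frac1{8\sqrt L},\qquad w_j=8^{1-j}s\quad(0\le j\le L),\qquad\gamma=4^{-128},\qquad\epsilon=\frac\gamma4\sqrt{\frac am}.$$

Since $\sqrt L\le2^{L-1}$, the hypothesis implies

$$aw_L\min\{k,\sqrt m\}\ge256,\qquad\text{and hence}\qquad\epsilon\le aw_L/4. \tag{4}$$

Let $x$ be uniform on $[0,1]$. Put $\ell(x)=3/8+x/2$ and $h(x)=\ell(x)+s$. Bids will lie in the *band* $[\ell(x)-s,\ell(x)+s]\subseteq[1/4,1]$.

**The tree.** At level $j$, divide $[0,1]$ into intervals of length $w_j$. For $j\ge1$, call such an interval *central* if it is one of the middle four of its parent's eight children. Let $e_j(x)=\mathrm{dist}(x,w_j\mathbb Z)$ on central level-$j$ intervals, and $e_j(x)=0$ elsewhere. We ignore the finitely many endpoints and midpoints. If $i<j$ and both levels are central at $x$, then

$$e_i(x)\ge\mathrm{dist}(x,w_{j-1}\mathbb Z)\ge2w_j\ge4e_j(x). \tag{5}$$

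A *node* $v$ of level $j$ consists of a central level-$j$ interval $I_v$ and a sign $\zeta_i$ for each level $1\le i<j$ at which the ancestor of $I_v$ is central. For $x\in I_v$, its center is $\ell_v(x)=\ell(x)+a\sum_i\zeta_ie_i(x)$.

Let $\phi$ be the odd, continuous, piecewise linear function that rises from $0$ to $1$ on $[0,1/2]$, equals $1$ on $[1/2,3/2]$, falls to $0$ on $[3/2,2]$, and then stays zero. Define

$$\phi_v(x,p)=\frac{e_j(x)}{w_j}\,\phi\!\left(\frac{p-\ell_v(x)}{ae_j(x)}\right)\quad\text{for }x\in I_v,$$

and $\phi_v=0$ for other $x$. As a function of $p$, this is supported on a *window* of radius $2ae_j(x)$ around $\ell_v(x)$. It is constant on two *plateaus* of radius $ae_j(x)/2$ around $\ell_v(x)\pm ae_j(x)$.

For fixed $x$, the nodes with $x\in I_v$ form a binary tree, ordered by extension of their signs. By (5), each child's window lies in the corresponding plateau of its parent. The root's window lies strictly inside the band. This has two consequences.

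1. For each $(x,p)$, the nodes with $\phi_v(x,p)\ne0$ lie on one path of the tree.
2. The sets $U_v=\{(x,p):\partial_p\phi_v(x,p)\ne0\}$ are disjoint up to null sets.

For a node of level $j$, the area of $U_v$ is at most $aw_j^2$. Thus

$$|\phi_v|\le\frac12,\qquad|\partial_p\phi_v|\le\frac2{aw_j},\qquad\iint(\partial_p\phi_v)^2\le\frac4a. \tag{6}$$

**The distributions.** Give each node a sign $\omega_v$ and put $\theta_\omega=\sum_v\omega_v\phi_v$. This function is $2/(aw_L)$-Lipschitz in $p$. Define $D_\omega$, with bids supported on the band, by

$$\Pr[b\ge p\mid x]=\frac{\ell(x)-s}{p}+\epsilon\,\theta_\omega(x,p)\qquad\text{for }p\text{ in the band}.$$

There is an atom at $h(x)$. Below it, the density is $f_0-\epsilon\,\partial_p\theta_\omega$, where

$$f_0=\frac{\ell-s}{p^2}\ge\frac{\ell-s}{\ell+s}\ge\frac12.$$

By (4), the density is nonnegative. Moreover $\Pr[b<h(x)\mid x]=2s/h(x)\le6s$, so the squared loss is at most $24s^3\le\eta^2$.

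A price $p$ in the band earns $\ell(x)-s+\epsilon p\,\theta_\omega(x,p)$ at $x$. A price outside it earns at most $\ell(x)-s$. Write $R_0=\int_0^1(\ell(x)-s)\,dx$.

**Lemma 6.** *For every $\omega$, some rule in $M_k$ earns at least $R_0+\epsilon L/64$ under $D_\omega$.*

*Proof.* Starting from $r_0=\ell$, we construct $r_j=r_{j-1}+a\zeta_je_j$. Call $x$ *stopped at level $j$* if $|r_i'(x)-1/2|\ge1/4$ for some $i<j$. If $x$ is stopped, or level $j$ is not central at $x$, set $\zeta_j(x)=0$. Otherwise set $\zeta_j(x)=\omega_v$, where $v$ is the level-$j$ node specified by $x$ and its earlier signs.

By induction, $\zeta_j$ is constant on level-$j$ intervals and $r_j'$ is constant on their halves. Each $r_j$ is continuous, with slope at least $1/4-a>0$. So $r_L$ is an increasing function of $h(x)$.

Since $e_j'$ has mean zero on each level-$j$ interval, the slopes $r_j'(x)$ form a martingale for uniform $x$, with increments bounded by $a$. By Kolmogorov's maximal inequality, $x$ is ever stopped with probability at most $16a^2L=1/4$.

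By (5), at each level where $\zeta_j(x)\ne0$ we have $|r_L(x)-r_j(x)|\le ae_j(x)/3$. Hence $r_L(x)$ lies in the plateau on side $\omega_v$ of the node $v$ used at that level, and $\omega_v\phi_v=e_j(x)/w_j$ there.

All other nodes contribute zero. A node off this path has its window in an opposite plateau. At the first node reached after stopping, $r_L(x)$ is the center, where that node and its descendants vanish. Therefore

$$\theta_\omega(x,r_L(x))=\sum_{j=1}^L\frac{e_j(x)}{w_j}\mathbf 1[x\text{ is not stopped at level }j]\ge0.$$

The $j$th indicator is constant on each half of a level-$(j-1)$ interval, and $e_j/w_j$ has mean $1/8$ on that half. So the displayed quantity has mean at least $3L/32$.

If $k$ is finite, round $r_L$ down to a multiple of $1/k$. Since $|r_L-\ell|\le s/8$, the result has at most $k$ values and, by (4), stays in the band. Also by (4), rounding changes $\theta_\omega$ by at most $1/128$. Prices lie in $[1/4,1]$, so the gain over $R_0$ is at least $\epsilon(3L-1)/128\ge\epsilon L/64$. ∎

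**Lemma 7.** *If the $\omega_v$ are independent uniform signs, every learner has expected revenue at most $R_0+\epsilon L/128$.*

*Proof.* Let $W(n)$ be the best expected gain over $R_0$ from $n$ samples. It is nonnegative and nondecreasing. A Poisson variable $N$ with mean $m$ satisfies $\Pr[N\ge m]\ge1/2$, so $W(m)\le2\,\mathbb EW(N)$. At the cost of a factor of two, we may therefore take the data to be a Poisson process with intensity $mD_\omega$.

Given $\omega$, the restrictions of this process to the sets $U_v$ are independent. The law on $U_v$ depends only on $\omega_v$, and the rest of the process does not depend on $\omega$. Hence the posterior means $\mu_v=\mathbb E[\omega_v\mid\text{data}]$ are independent.

Let $Q_\pm$ be the two possible laws on $U_v$, with intensities $\lambda_\pm=m(f_0\mp\epsilon\,\partial_p\phi_v)$. Their Hellinger affinity is $\exp(-\frac12\int(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2)$. Using (6),

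$$\mathbb E\mu_v^2=\int\frac{(dQ_+-dQ_-)^2}{2(dQ_++dQ_-)}\le\int\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big)^2\le\iint_{U_v}\frac{(\lambda_+-\lambda_-)^2}{\lambda_++\lambda_-}\le\frac{16m\epsilon^2}a=\gamma^2.$$

Put $t=\log(1/\gamma)=128\log4$. Since $|\mu_v|\le1$, we have $\mathbb Ee^{t|\mu_v|}\le1+e^t\,\mathbb E|\mu_v|\le2$.

At a fixed $x$, the tree has at most $2^L$ root-to-leaf paths, each with at most $L$ nodes. By independence and Jensen's inequality,

$$\mathbb E\max_{\text{paths}}\sum_{v\in\text{path}}|\mu_v|\le\frac{\log(2^L\cdot2^L)}t=\frac L{128}.$$

By consequence 1 and (6), every price at $x$ has posterior expected gain at most $\epsilon/2$ times this maximum. Integrating over $x$ and restoring the factor of two proves the lemma. ∎

Lemmas 6 and 7 show that every learner has regret at least $\epsilon L/128=cL^{3/4}/\sqrt m$ on some $D_\omega$. This proves Proposition 2.

## B Additional Proofs

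*Proof of Proposition 1.* Take $J$ equally likely features with distinct predictions $z_j\in[1/2,1]$. For $P_k$, let $J=k$. For $M_k$, let $J=\min\{k,1/(2s)\}$ and $z_j=1-(j-1)s$. In both cases, every choice of prices from the pairs $\{z_j-s,z_j\}$ is realized by a rule in the class.

Let $\beta=\min\{1,\sqrt{J/(32ms)}\}$, and let the $\omega_j$ be independent uniform signs. At feature $j$, the bid is $z_j-s$ with probability $(1+\beta\omega_j)s/z_j\le4s$, and $z_j$ otherwise. The squared loss is at most $4s^3\le\eta^2$.

The best price at or below $z_j-s$ earns $z_j-s$. The best price above it earns $z_j-s-\omega_j\beta s$. Choosing the wrong side therefore costs at least $\beta s$.

Flipping one sign moves the law of a sample by squared Hellinger distance $\int(\sqrt{dQ}-\sqrt{dQ'})^2\le8\beta^2s/J$. It thus moves the law of $m$ samples by total variation at most $\sqrt{8m\beta^2s/J}\le1/2$. So at each feature the learner chooses the wrong side with probability at least $1/4$. Its regret is at least $\beta s/4\ge c\min\{s,\sqrt{sJ/m}\}$. ∎

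## C Dynamic Program

List the distinct sample predictions, together with one representative of each gap they leave in $[0,1]$. This gives at most $2m+1$ ordered positions. The envelopes $\underline r(x)$ and $\overline r(x)$ depend only on the position of $h(x)$. The score has the form $\sum_i\psi_i(p_i)$, where $p_i$ is one of $m+1$ prices. The functions $\psi_i$ can be tabulated in $O(m^2)$ time.

Let $F(i,p,j)$ be the best score of the first $i$ positions using at most $j$ tiers, with $p_i=p$. Then $F(1,p,j)=\psi_1(p)$ for $j\ge1$, $F(i,p,0)=-\infty$, and

$$F(i,p,j)=\psi_i(p)+\max\Big\{F(i-1,p,j),\ \max_{p'}F(i-1,p',j-1)\Big\}.$$

The inner maximum is over all $p'$ for $P_k$, and over $p'\le p$ for $M_k$. With running maxima, each entry takes constant time.

Compute the analogous table $F'$ for suffixes. The best total score subject to $p_i=p$ is

$$\max_{1\le j\le k}\{F(i,p,j)+F'(i,p,k+1-j)\}-\psi_i(p).$$

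Comparing these values with $\max H-1$ gives both envelopes in $O(km^2)$ time.

## D Complexity Bounds

**Pseudo-dimension of $P_k$.** There are at most $\binom{N+k}{k}$ ways to split $N$ sorted points into $k$ consecutive groups. A single price labels a group of $N_j$ points in at most $N_j+1$ ways. By the AM–GM inequality, there are at most $(e(1+N/k))^{2k}$ labelings in all. This is less than $2^N$ once $N\ge Ck$.

**Up-right matching** (Leighton and Shor, 1989; Rhee and Talagrand, 1988). *Place $N\ge2$ independent uniform points in the unit square, with independent uniform signs. In a maximum matching of minus points to plus points above and to their right, the expected number of unmatched points is $O(\sqrt N\log^{3/4}N)$.*

The version with equally many points of each sign differs by $O(\sqrt N)$.

Call $\{(t,u):u<g(t)\}$ a *staircase* when $g$ is nondecreasing. After a horizontal reflection, a staircase that contains a matched plus point also contains its partner. So its signed count is at most the number of unmatched points.

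Only the horizontal order of the points matters. Thus $X_{N,j}$ is distributed as the largest signed count of a staircase with at most $j$ heights, and

$$\mathbb EX_{N,\infty}\le C\sqrt N\log^{3/4}(2+N). \tag{7}$$

*Proof of Lemma 4.* We first show that

$$\mathbb EX_{N,j}\le C\sqrt N\log^{3/4}(ej). \tag{8}$$

We may assume $j\ge2$. Put $M=j^2$. If $N<M^4$, then (7) suffices. Otherwise, divide the square into $M^2$ equal half-open cells, and let $\nu$ be the largest number of points in a cell. The variances of the cell counts sum to at most $N$, so

$$\mathbb E\nu\le N/M^2+\sqrt N\le2N/M^2.$$

For a staircase $A$ with at most $j$ heights, let $A^\circ$ be the union of the cells it contains. This is again a staircase with at most $j$ heights. We bound the signed counts of $A\setminus A^\circ$ and $A^\circ$ separately.

The sets $A\setminus A^\circ$ form a family of VC dimension $O(j)$. Each meets at most $2M$ cells, so it contains at most $V=\min\{N,2M\nu\}$ points. By (2) and $\log(et)\le2\sqrt t$, their expected maximal signed count is at most

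$$C\sqrt j\,\mathbb E(NV)^{1/4}\le C\sqrt j\,(4N^2/M)^{1/4}\le C\sqrt N.$$

For the sets $A^\circ$, give each cell an independent standard Gaussian weight. Let $\Gamma$ be the expected maximal weight of a staircase made of cells. Replacing the points' signs by standard Gaussians costs a factor of at most $\sqrt{\pi/2}$. Each cell's total is then Gaussian with variance at most $\nu$. Hence the sets $A^\circ$ contribute at most $C\,\Gamma\,\mathbb E\sqrt\nu\le C\,\Gamma\sqrt N/M$.

To bound $\Gamma$, take $M^2$ new uniform points with standard Gaussian weights $\xi_l$. The square root of each cell count has the same mean, which is at least $1-1/e$. Jensen's inequality gives

$$(1-1/e)\,\Gamma\le\mathbb E\max_A\sum_{l\in A}\xi_l,$$

where $A$ ranges over all staircases. Write $\xi_l=\sigma_l\int_0^\infty\mathbf 1[|\xi_l|>t]\,dt$ and apply (7) to the points with $|\xi_l|>t$. The right side is then at most

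$$CM\log^{3/4}(2+M^2)\int_0^\infty\sqrt{\Pr[|\xi_1|>t]}\,dt\le CM\log^{3/4}(ej).$$

This proves (8).

Finally, changing one pair $(u_l,\sigma_l)$ changes $X_{N,j}$ by at most $2$. The Efron–Stein inequality gives $\mathrm{Var}\,X_{N,j}\le N$. Let $j_i=2^{2^i}$ for $i\ge0$. Since $X_{N,j}$ is nonnegative and nondecreasing in $j$, (8) yields

$$Z_N\le C\sup_i2^{-3i/4}X_{N,j_i}\le C\sqrt N+C\sup_i2^{-3i/4}\big|X_{N,j_i}-\mathbb EX_{N,j_i}\big|.$$

The last supremum has second moment at most $N\sum_i2^{-3i/2}\le2N$. ∎
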